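# Straight-Line Programs without Hidden Memory as Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which counterfactuals can be true of a deterministic straight-line program whose only memory is a finite set of finite-valued variables, all open to intervention. There is exactly one constraint. Under any intervention, the determinant of the input–output map is the product of the determinants obtained by leaving just one variable free. For $n$ binary variables we also find, up to polynomial factors, how many assignments are needed in the worst case: $3^n$ in general, $2^n$ for reversible behavior, and $(3/2)^n$ if only one input matters. A single hidden bit removes the constraint and lowers the general bound to $O(n^2 2^n)$.

## 1 Motivation

Icard [11] proposed treating a program as a causal model. To evaluate a counterfactual, one holds some variables fixed, runs the program, and inspects the result. The causal graph is defined through a special family of such experiments, in which all variables but one are held fixed. In a recursive structural equation model these experiments reveal the equations, and so settle every other counterfactual [14].

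For programs they do not. Ibeling and Icard [9] showed that the logic of deterministic halting programs says only that each intervention has a unique outcome, in which its antecedent holds. Their proof builds a program that tries to change each variable, records in auxiliary variables which attempts failed, and then produces whatever outcome is wanted. The probabilistic extension [8] relies on the same device.

How much of this freedom comes from the procedural reading of counterfactuals, and how much from memory that the interventions leave alone? Suppose a program is a list of assignments to the variables of the model and has no other storage. What do the experiments that define its causal graph tell us about its remaining counterfactuals? Two examples suggest that the answer lies between everything and nothing.

**Example 1.** Dot and Eli each work either days or nights, and they have agreed to trade shifts. We might accept both of the following.

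(i) Whatever shifts they began with, each would end up with the other's.

(ii) If either were kept on a given shift, the other would end up on that shift too.

The program `t := X; X := Y; Y := t` makes both true, but it uses a register `t` that is not part of the story. The familiar swap by three additions modulo 2 needs no register, but it falsifies (ii). We shall see that no list of assignments to $X$ and $Y$ makes both true.

**Example 2.** Let $X$ and $Y$ be binary, and run the following two lines twice.

```
if Y = 0 then X := 1 - X
if X = 0 then Y := 1 - Y
```

If either variable is held fixed, the other returns to its initial value, so the causal graph has no arrows. Yet when neither is held, the program permutes three of the four states cyclically. We shall see that, with the same single-variable behavior, it could not have exchanged just two.

Our first result (Theorem 1) is that the single-variable experiments fix one number for each intervention, a determinant, and nothing else. Our second (Theorem 2) measures the cost of the remaining freedom. For $n$ binary variables, the number of assignments required is as follows, where an assignment may compute any function of the current state.

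| Behavior to be reproduced under all interventions | Worst-case lower bound | Upper bound |
|---|---|---|
| Outputs from one input | $\Omega(n(3/2)^n)$ | $O(n^7(3/2)^n)$ |
| Outputs from all inputs, reversible case | $\Omega(n2^n)$ | $O(n2^n)$ |
| Outputs from all inputs | $\Omega(3^n/\sqrt n)$ | $O(n^5 3^n)$ |

The last two rows concern behavior that obeys the determinant constraint. The last lower bound holds for an explicit example, and it is exponentially larger than counting would give.

Programs of this kind have been studied under the names *in situ* and *memoryless* computation [5, 6]. Every map on $n$ variables with a common finite range can be computed in $4n-3$ assignments, and every permutation in $2n-1$. Those results concern only the run with no intervention. On the causal side, suitably restricted write-once programs are equivalent to computable structural equation models [10], while generalized structural equation models take the map from interventions to outcomes as primitive [15]. We know of no earlier treatment of what in situ programs can do under all interventions at once. Our constructions borrow the commutator technique of Barrington [2] and of Ben-Or and Cleve [3].

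We first prove the characterization, and then describe the counterfactuals available from one input when the program must respect a given graph. Next we turn to length. Finally we consider what changes with a hidden bit or with randomness.

## 2 Intervening on In Situ Programs

Fix variables $X_1,\dots,X_n$, each with a finite range of at least two values. Let $\Omega$ be the set of joint states.

**Definition 1 (In situ program).** An *instruction* is an assignment $X_i := f(X_1,\dots,X_n)$, where $f$ is any function into the range of $X_i$. An *in situ program* is a finite list of instructions. Its *length* is the number of instructions.

A guarded assignment, as in Example 2, is an instruction. A guard governing several assignments is not, since the outcome of the test would have to be remembered. Apart from the current state, an in situ program knows only its position in the list, and no intervention affects that. Until Section 4, "program" means in situ program.

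An intervention holds some variables at given values, and instructions for those variables are skipped. We identify the intervention with the *face* $F\subseteq\Omega$ of states having those values. The other variables are *free* in $F$, and their number is its *dimension*. A *line* is a face of dimension one, and its *direction* is its free variable. Lines are the experiments that define the causal graph in [11].

**Definition 2 (Table).** A *table* $M$ assigns to every face $F$ a map $M_F:F\to F$. A program *realizes* $M$ if, under each intervention $F$, it takes each input $x\in F$ to the output $M_F(x)$.

Let $\det M_F$ be the determinant of the $0/1$ matrix of $M_F$. This is the sign of $M_F$ if it is a permutation, and $0$ otherwise. Call $M$ *lawful* if for every face $F$,

$$\det M_F\;=\;\prod_{\text{lines }\ell\subseteq F}\det M_\ell. \tag{1}$$

**Theorem 1.** *A table is realized by an in situ program if and only if it is lawful.*

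In Example 1 the map on $\Omega$ is a transposition while the maps on lines are constant, so (1) would read $-1=0$. In Example 2 all lines carry the identity. The theorem then says that the other faces must carry even permutations, and that these can be chosen arbitrarily and independently.

### 2.1 The Determinant Law

We compose maps and programs from left to right, and tables face by face. Lawful tables are closed under composition, and lawful tables of permutations form a group.

**Proposition 1.** *The table of every program is lawful.*

*Proof.* It suffices to consider one instruction, say for $X_i$. If $X_i$ is held in $F$, both sides of (1) equal 1. Otherwise $F$ is a disjoint union of lines in direction $i$. The matrix of the instruction on $F$ is block diagonal, and the blocks are its matrices on those lines. On lines in other directions it acts as the identity. □

For the converse we need two tools. Any map of a line $\ell$ to itself is performed by an instruction that changes no state outside $\ell$. This instruction acts as the identity on every face not containing $\ell$.

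Call an instruction *reversible* if it permutes every line. A program $T$ made of such instructions is also called reversible. It has an inverse program $T^{-1}$, which undoes it on every face. The commutator $[T,U]=TUT^{-1}U^{-1}$ is the identity on any face where $T$ or $U$ is.

**Lemma 1.** *Let $F$ have dimension $k\ge2$, and let $\pi$ be an even permutation of $F$. Some reversible program acts as $\pi$ on $F$ and as the identity on every other face.*

*Proof.* Take a path $u_0,\dots,u_k$ in $F$ that changes a different variable at each step. Let $U_r$ be the instruction that exchanges $u_{r-1}$ and $u_r$. Put $T_1=U_1$ and $T_r=[T_{r-1},U_r]$.

Suppose that on $F$ the program $T_{r-1}$ moves $u_{r-1}$, and moves only points among $u_0,\dots,u_{r-1}$. Then $T_{r-1}U_rT_{r-1}^{-1}$ exchanges $u_r$ with some $u_j$, where $j<r-1$. So $T_r$ is a 3-cycle on $u_j,u_{r-1},u_r$. By induction $T_k$ is a 3-cycle on $F$. A face that does not contain $F$ fails to contain one of the $k$ lines used, so $T_k$ is the identity there.

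Transpositions within lines generate all permutations of $F$. Conjugating $T_k$ therefore gives every 3-cycle of $F$, and products of these give $\pi$. The resulting program is still the identity on faces not containing $F$. In particular it is the identity on all lines, so by Proposition 1 it is even on every face. By downward induction on dimension, the lemma holds for the faces that properly contain $F$, and we use it to cancel the effect on them. □

For distinct points $p,q$ of a face, the *collapse* $\langle p\to q\rangle$ sends $p$ to $q$ and fixes all other points. Collapses are idempotent.

**Lemma 2.** *Let $\ell$ be a line, and choose a collapse of each face $F\supseteq\ell$. Some program acts as chosen on these faces and as the identity on all others.*

*Proof.* Let $C$ be the instruction performing the collapse $\langle u\to v\rangle$ chosen for $\ell$. Every larger face has at least four points, so its even permutations are 2-transitive. By Lemma 1 there is a reversible program $R$, acting as the identity on lines, that carries the pair chosen in each $F\supsetneq\ell$ to $(u,v)$. Take $RCR^{-1}$. □

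We also use Howie's theorem [7]: *every non-injective map of a finite set to itself is a product of collapses.*

*Proof of Theorem 1.* Let $M$ be lawful. Call $F$ *singular* if $M_F$ is not injective, and *regular* otherwise. By (1), a face is singular exactly when it contains a singular line.

First perform $M_\ell$ on each regular line $\ell$. On each regular face $F$ this gives a permutation with the same sign as $M_F$, by (1) and Proposition 1. Correct these permutations using Lemma 1. We obtain a reversible program $R$ that agrees with $M$ on all regular faces. It remains to realize

$$M'=R^{-1}M,$$

which is the identity on regular faces and non-injective on singular ones.

For each singular $F$, write $M'_F$ as a word in collapses. Let $N$ be the greatest length of these words. Schedule $N$ applications of Lemma 2 for each singular line, in any order. A regular face takes part in none of them, and a singular face takes part in at least $N$. Pad each word to the required length by repeating its last letter, and let each face choose the letters of its word in turn. □

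### 2.2 The Logic of Counterfactuals on a Graph

The determinant law compares different inputs, whereas the logic of [9] concerns a single input. We now show that from a single input the only constraints are those imposed by which variables can read which.

From here on variables are binary and addition of values is modulo 2. Given a face $F$, let $s_i$ be 1 if $X_i$ is free and 0 otherwise. For $x\in\Omega$, let $x^F$ be the point of $F$ that agrees with $x$ on the free variables. We write $e_i$ for the $i$th unit vector.

A program *adds $w$ to $X_a$* if on every face it replaces $x_a$ by $x_a+w$ and changes nothing else. Here $w$ may depend on the face and on the other variables. For instance, the instruction $X_a:=X_a+g$, abbreviated $X_a\mathrel{+}=g$, adds $s_ag$. Suppose $U$ and $W$ are reversible, $a\ne b$, and $w,w'$ depend on neither $X_a$ nor $X_b$. Direct calculation gives:

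$$\text{If $U$ adds $wX_b$ to $X_a$ and $W$ adds $w'$ to $X_b$, then $[U,W]$ adds $ww'$ to $X_a$.}\tag{2}$$

An *outcome function* selects a point $o(F)\in F$ for each face. A program *produces* $o$ if under each $F$ it takes $0^F$ to $o(F)$. Any other fixed input can be turned into $0$ by renaming values.

Let $G$ be a directed graph on the variables, possibly with cycles. A *$G$-program* is one in which each instruction for $X_i$ reads only $X_i$ and its parents. If $X_i$ is free in $F$, its *cone* consists of the variables that reach it by a directed path of free variables, including $X_i$ itself. The *boundary* of a set of variables consists of its parents outside the set. The boundary of a cone is always held.

Say that $o$ satisfies *exclusion* if $o(F)_i$ depends only on the cone of $X_i$ and the values held on its boundary. This is a version of the exclusion restrictions for structural equations [14].

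**Proposition 2.** *An outcome function on binary variables is produced by a $G$-program if and only if it satisfies exclusion. The program can be taken to be reversible.*

*Proof.* Necessity holds because instructions for variables in a cone read only the cone and its boundary.

For sufficiency, consider a triple $(C,i,y)$ such that $i\in C$, every member of $C$ reaches $i$ within $C$, and $y$ is a setting of the boundary $B$ of $C$. Choose a spanning tree of $G$ on $C$ directed toward $i$. For $j\in C$, let $h_j$ indicate that the parents of $j$ in $B$ agree with $y$.

Define programs $W_j$ from the leaves upward. If $j$ has immediate predecessors $c_1,\dots,c_r$ in the tree, start with

$$X_j\mathrel{+}=h_jX_{c_1}\cdots X_{c_r}$$

and take commutators successively with $W_{c_1},\dots,W_{c_r}$. By (2), $W_j$ adds to $X_j$ the product of $s_th_t$ over all $t$ in the subtree rooted at $j$. So $W_i$ is a reversible $G$-program that flips $X_i$ exactly when all of $C$ is free and $B$ has the values $y$.

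Go through the triples in order of increasing $|C|$. Test the program built so far on the face where $C$ is free, $B$ is held at $y$, and everything else is held at 0. If its output for $X_i$ differs from that of $o$, append $W_i$. This disturbs no earlier test. At the end the program agrees with $o$ on all tests. Both satisfy exclusion, so they agree everywhere. □

For the complete graph exclusion is vacuous. Thus the axioms of [9] for deterministic halting programs remain complete for reversible in situ programs that use only the variables in the formula at hand.

## 3 The Length of a Simulation

The constructions so far are wasteful. We now ask how long a program has to be. "Almost all" means all but a fraction that tends to 0 as $n$ grows.

**Theorem 2.** *Consider in situ programs on $n$ binary variables.*

*(a) Every lawful table of permutations is realized in length $O(n2^n)$. Almost all of them require length at least $(1-o(1))\,n2^n$.*

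*(b) Every lawful table is realized in length $O(n^53^n)$. Some require length $\Omega(3^n/\sqrt n)$.*

*(c) Every outcome function is produced in length $O(n^7(3/2)^n)$. Almost all of them require length at least $(\frac13-o(1))\,n(3/2)^n$.*

We assume throughout that $n\ge4$. The lower bounds in (a) and (c) are counting arguments in the manner of Shannon.

### 3.1 Reversible Tables

We use the following form of the rearrangeability of Beneš networks [5, Theorem 3]: *every permutation of $\{0,1\}^k$ is computed, under no intervention, by $2k-1$ instructions that update the variables in the order $1,\dots,k,\dots,1$.* These instructions are necessarily reversible.

We also need a simple covering fact, of a kind studied in [4]. Call an involution without fixed points a *pairing*.

**Lemma 3.** *For $k\ge3$, every even permutation of $2^k$ points is a product of exactly eight pairings.*

*Proof.* An even involution, possibly the identity, is a product of two pairings. To see this, group its transpositions in twos, write $(ab)(cd)=(ac)(bd)\cdot(ad)(bc)$, and pair off its fixed points in the same way in both factors.

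It thus suffices to write an even permutation as a product of four even involutions. Like any permutation, it is a product $\alpha\beta$ of two involutions, and these have the same parity. If they are even, pad with identities. If they are odd, write $\alpha=\alpha'\tau$ and $\beta=\tau'\beta'$, where $\tau,\tau'$ are transpositions and $\alpha',\beta'$ are even involutions. Choose a transposition $\kappa$ disjoint from $\tau$ and $\tau'$. Then $\alpha\beta=\alpha'(\tau\kappa)(\kappa\tau')\beta'$. □

*Proof of Theorem 2(a).* Let $M$ be a lawful table of permutations. Go through the nonempty sets $S$ of variables in order of size, maintaining a reversible program $T$. At stage $S$ we append a program with two properties:

- it acts as $T^{-1}M$ on the faces whose set of free variables is exactly $S$;
- it acts as the identity whenever some member of $S$ is held.

The second property protects all earlier stages.

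If $|S|=1$, one instruction suffices. After these stages $T^{-1}M$ is the identity on lines. Being lawful, it is then even on all faces.

If $|S|=2$, apply Lemma 1 to two variables, obtaining a program for each of the twelve even permutations of a square. Run these in turn. Guard every instruction by the condition that the variables outside $S$ have values calling for that permutation. This takes $O(1)$ instructions.

Now let $S=\{i_1,\dots,i_k\}$ with $k\ge3$. We use a cascade like those of [1]. Let $C_1$ be $X_{i_1}\mathrel{+}=1$, and let $C_r=A_rC_{r-1}A_r$, where $A_r$ is $X_{i_r}\mathrel{+}=X_{i_{r-1}}$. By induction, $C_r$ changes $X_{i_j}$ by $s_{i_1}\cdots s_{i_j}$ for each $j\le r$, and changes nothing else. Hence $D=C_kC_{k-1}$ flips $X_{i_k}$ if all of $S$ is free, and otherwise does nothing. Its length is $4k-4$.

Suppose a pairing is prescribed on each face with free set $S$. Each is conjugate to the flip of $X_{i_k}$. The order of updates in the Beneš construction is fixed, and instructions may read the variables outside $S$. So one reversible program $R$ of length $2k-1$ performs all the conjugating permutations at once. Then $RDR^{-1}$ has length at most $8k$, performs the prescribed pairings, and is the identity when a member of $S$ is held. By Lemma 3, stage $S$ costs at most $64|S|$. Summing over $S$ gives $O(n2^n)$.

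For the lower bound, there are $\binom nk2^{n-k}$ faces of dimension $k$, and for $k\ge2$ each has at least $2^{(k-2)2^k}$ even permutations. So the binary logarithm of the number of lawful tables of permutations is at least

$$2^n\sum_k\binom nk(k-2)=(n-4)2^{2n-1}.$$

A program realizing such a table uses only reversible instructions, and there are at most $n2^{2^{n-1}}$ of these. Programs of length at most $L$ therefore realize at most $2^{L(2^{n-1}+\log_2n)}$ such tables. The bound follows. □

### 3.2 Irreversible Tables

Losing information turns out to be expensive. One face may forbid the program to lose much at a time, while many other faces each require it to lose a great deal.

*Proof of the lower bound in Theorem 2(b).* Let $d=\lfloor(n-1)/3\rfloor$. For each $y\in\{0,1\}^{n-1}$ with exactly $d$ ones, put

$$\ell_y=\{0,1\}\times\{y\},\qquad F_y=\{0,1\}\times\{z:z\ge y\text{ coordinatewise}\}.$$

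The face $F_y$ contains $\ell_y$ and no other $\ell_{y'}$. Define a table $M$ as follows. On faces containing no $\ell_y$ it is the identity. On each $F_y$ it is constant. On every remaining face, including $\Omega$, it is a single collapse. This table is lawful.

Consider a program realizing $M$. Say that an instruction *erases* a line if it is not injective there. An erased line stays singular, so only the lines $\ell_y$ are ever erased. An instruction that erases $r$ lines has an image of size $2^n-r$ on $\Omega$. Since $M_\Omega$ has an image of size $2^n-1$, each instruction erases at most one line.

On $F_y$, an instruction is a permutation unless it erases $\ell_y$. In that case it reduces the size of the current image by at most one. As $M_{F_y}$ is constant, at least $|F_y|-1$ instructions erase $\ell_y$. The length is therefore at least

$$\binom{n-1}{d}\,(2^{n-d}-1)=\Omega(3^n/\sqrt n),$$

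by Stirling's formula. □

For the upper bound we need a cheap substitute for Lemma 2. It gives each face just one bit of choice.

**Lemma 4.** *Let $\ell$ be a line in direction $i$, and let $p,q\in\Omega$ have $p_i\ne q_i$. For each face $F\supseteq\ell$ choose either $\langle p^F\to q^F\rangle$ or $\langle q^F\to p^F\rangle$. Some program of length at most $4n$ acts as chosen on these faces and as the identity on all others.*

*Proof.* Assume $p_i=0$, and write $\ell=\{u,u+e_i\}$ with $u_i=0$. Define a reversible program $R$ in three steps.

First, for each $j\ne i$, perform

$$X_j\mathrel{+}=(p_j+u_j+1)+(p_j+q_j)X_i.$$

In a face $F\supseteq\ell$, this takes $p^F$ and $q^F$ to two points that differ only in $X_i$. Outside coordinate $i$, both differ from $u$ exactly in the free variables of $F$. Those coordinates therefore identify $F$. Second, use one instruction for $X_i$ to exchange the two points or not, as required for $F$. Third, flip every $X_j$ with $j\ne i$.

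Thus $R$ has length $2n-1$ and carries the ordered pair chosen for $F$ to $(u,u+e_i)$. Take $RCR^{-1}$, where $C$ is the instruction $\langle u\to u+e_i\rangle$. □

*Proof of the upper bound in Theorem 2(b).* Define singular faces, $R$ and $M'$ as in the proof of Theorem 1. By part (a) the table of $R$ costs $O(n2^n)$, so it suffices to realize $M'$. Call a singular face *large* if its dimension is at least two. Call a point of a face *occupied* if the maps applied so far have carried some input to it.

*Step 1: Factoring into rounds.* An *$r$-fold merge* is a map that identifies $r$ disjoint pairs of points and is otherwise injective. A *round* is a table that is

- the identity on regular faces,
- the constant map $M'_\ell$ on each singular line $\ell$, and
- an $r_F$-fold merge, with $1\le r_F\le|F|/4$, on each large singular face $F$.

We claim that $M'$ is a product of $O(n)$ rounds. Fix a large singular $F$. Let $\delta$ be the number of occupied points minus the number of nonempty fibers of $M'_F$. Initially all points are occupied and $1\le\delta<|F|$. While $\delta>0$, there are at least $\lceil\delta/2\rceil$ disjoint pairs of occupied points, each pair lying in one fiber. Collapse $\min(\lceil\delta/2\rceil,|F|/4)$ of these pairs. This reduces $\delta$ by at least a quarter, so $\delta=0$ after $O(n)$ steps.

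The product of these merges has the same fibers as $M'_F$. So it equals $M'_F$ after a final permutation, which we absorb into the last merge. The first merge was idempotent and can be repeated, so that all faces use the same number of factors. This proves the claim.

*Step 2: Only the number of pairs matters.* Any two $r$-fold merges $c,c'$ of a large face, with $r\ge1$, satisfy $c'=\alpha c\beta$ for some permutations $\alpha,\beta$. We can make both even. If $r\ge2$, we can change the parity of $\beta$ by exchanging two points outside the image of $c$. If $r=1$, we can do so by exchanging two image points with singleton fibers and compensating in $\alpha$. We can then change the parity of $\alpha$ by exchanging a merged pair.

By part (a), arbitrary even permutations of all large singular faces, with the identity elsewhere, cost $O(n2^n)$. So in realizing a round it suffices to perform *some* $r_F$-fold merge on each large singular $F$.

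*Step 3: Choosing lines.* For $2\le k\le n$, let $H_k$ be an inclusion-minimal set of singular lines such that every singular face of dimension $k$ contains one of them. We bound its size by linear independence, as in [16].

By minimality, each $\ell\in H_k$ lies in a face $F_\ell$ of dimension $k$ that contains no other member of $H_k$. The indicator of $F_\ell$ is a multilinear polynomial of degree $n-k$. It equals 1 on $\ell$, and it vanishes on the other members of $H_k$ with the same direction. For each direction these polynomials are therefore linearly independent. Hence $|H_k|\le n\sum_{d\le n-k}\binom nd$, and

$$\sum_k2^k|H_k|\;\le\;n\sum_d\binom nd2^{n-d+1}\;=\;2n3^n.\tag{3}$$

We also need a set $Z_k\subseteq\Omega$ of at most $2n2^k$ points such that $z\mapsto z^F$ maps $Z_k$ onto $F$ for every face $F$ of dimension $k$. Such sets are standard [12]. There are at most $3^n$ patterns on $k$ coordinates, and $2n2^k$ random points miss a given pattern with probability at most $e^{-2n}$.

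*Step 4: Performing a round.* We use Lemma 4 repeatedly, always on a singular line and always with $p=0$. The line itself always chooses the collapse $M'_\ell$. Call $0^F$ the *pivot* of a large face $F$. When its pivot is unoccupied, $F$ can sit out a use of the lemma by choosing $\langle0^F\to q^F\rangle$, which moves no occupied point.

Begin by using the lemma once for each singular line, with $q=e_i$ for its direction $i$. Let every large face choose $\langle0^F\to q^F\rangle$. In each large singular face, the first of these uses merges the pivot into some point $w_F$ and leaves the pivot unoccupied. The later ones have no effect.

Next, for each $k$, each $\ell\in H_k$ with direction $i$, each $j\ne i$, and each $z\in Z_k$ with $z_i=1$, use the lemma twice. Take $q=z$ the first time and $q=z+e_j$ the second. A large face $F\supseteq\ell$ can sit out both. Alternatively, if $X_j$ is free in $F$, it can move $z^F$ to the pivot and then move the pivot to $z^F+e_j$. This merges those two points and leaves the pivot unoccupied again.

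Each large singular face $F$, of dimension $k$, selects one line of $H_k$ inside it, with direction $i$ say, and one free variable $j\ne i$. The points of $F$ with $x_i=1$ form $|F|/4$ pairs $\{x,x+e_j\}$. By the choice of $Z_k$, each of these pairs comes up. None contains the pivot, and at most one contains $w_F$. Let $F$ merge $r_F-1$ of the pairs that avoid $w_F$, once each, and sit out everything else. The result is an $r_F$-fold merge.

By (3), a round uses Lemma 4 a total of $O(n^33^n)$ times. Each use costs $O(n)$ instructions and there are $O(n)$ rounds, giving $O(n^53^n)$. □

### 3.3 A Single Input

There are $3^n$ interventions, and from one input each of them occupies just one of the $2^n$ states at a time. If they can be spread evenly over the states, a single instruction can serve on the order of $2^n$ of them. We arrange this by pairwise independent hashing.

*Proof of Theorem 2(c).* There are $\prod_F|F|=2^{n3^{n-1}}$ outcome functions and at most $n2^{2^n}$ instructions. This gives the lower bound.

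For the upper bound we repeatedly append programs that correct one output variable $X_a$. One instruction corrects $X_a$ on all lines in direction $a$. Next, for $b\ne a$ and any function $g$ of the remaining variables, (2) shows that the commutator of $X_a\mathrel{+}=gX_b$ with $X_b\mathrel{+}=1$ adds $s_as_bg$ to $X_a$. This corrects $X_a$ on all faces with free set $\{a,b\}$, without disturbing the lines. Faces of dimension at most two are thus settled in $O(n^2)$ instructions.

Now fix distinct $a,b,c$, and call a face *relevant* if all three are free in it. We shall correct $X_a$ on all relevant faces, changing nothing else, in $O(n^4(3/2)^n)$ instructions. Doing this for all triples proves the bound.

Let $Y$ be the list of the other $m=n-3$ variables, and let $s\in\{0,1\}^m$ record which of them are free. We identify relevant faces with faces of the cube of values of $Y$. Two subroutines are needed.

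*Shifting.* For a matrix $A$ and vector $v$ over $\mathbb F_2$, we can add $(As+v)_j$ to every free $Y_j$ in $O(n^2)$ instructions. Indeed, $Y_j\mathrel{+}=1$ adds $s_j$. For $h\ne j$, the commutator of $Y_j\mathrel{+}=Y_h$ with $Y_h\mathrel{+}=1$ adds $s_js_h$. Performing a shift twice undoes it.

*Gating.* For affine functions $\lambda_1,\dots,\lambda_t$ of $s$, with $t\ge2$, and any function $g$, we can add

$$s_as_bs_c\,\lambda_1(s)\cdots\lambda_t(s)\,g(Y)$$

to $X_a$ in $O(nt^2)$ instructions. This is the construction of [3]. For an ordering $(i,j,k)$ of $a,b,c$, let $E_{ij}(w)$ denote adding $wX_j$ to $X_i$.

For one affine function $\lambda$, we obtain $E_{ij}(s_i\lambda)$ in $O(n)$ instructions. The constant term is a single instruction, and the term in $s_h$ is the commutator of $X_i\mathrel{+}=X_jY_h$ with $Y_h\mathrel{+}=1$. By (2),

$$[E_{ik}(w),E_{kj}(w')]=E_{ij}(ww').$$

Halving the list of factors recursively gives $E_{ab}(\varepsilon\lambda_1\cdots\lambda_t)$ in length $O(nt^2)$, where $\varepsilon$ is $s_as_c$ or $s_as_bs_c$. A final commutator with $X_b\mathrel{+}=g(Y)$ gives the claim.

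Let $t\ge2$ be least with $2^t\ge2(3/2)^m$. Choose $A$, $v$ and a $t\times m$ matrix $B$ independently and uniformly at random. Give each relevant face $F$ the *label* $(y_F,Bs)$, where $y_F$ is the value of $Y$ obtained by shifting the current output on $F$.

Distinct faces with the same $s$ are disjoint, so their labels differ. If $F$ and $F'$ have different vectors $s$ and $s'$, then $As+v$ and $As'+v$ are independent and uniform. So $y_F$ and $y_{F'}$ are independent and uniform on $F$ and $F'$. Independently of this, $Bs=Bs'$ with probability $2^{-t}$. The probability that $F$ shares its label is therefore at most

$$2^{-t}\sum_{F'}\frac{|F\cap F'|}{|F|\,|F'|}\;=\;2^{-t}\sum_{S\subseteq\{1,\dots,m\}}2^{-|S|}\;=\;2^{-t}(3/2)^m\;\le\;\tfrac12.$$

The first equality holds because the faces with a given free set $S$ partition the cube. Since $3^m2^{-2m}<1$, there are $2m$ choices of $(A,v,B)$ such that every relevant face has an unshared label under at least one of them.

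For each of these choices, first perform the shift. Then, for each $\gamma\in\{0,1\}^t$, use gating to add $g_\gamma(Y)$ to $X_a$ on the relevant faces with $Bs=\gamma$. The indicator of this condition is a product of $t$ affine functions. We set $g_\gamma(y)=1$ exactly when $(y,\gamma)$ is the unshared label of a face on which $X_a$ is still wrong. Finally undo the shift.

This corrects $X_a$ on all relevant faces and changes nothing else. The cost is $2m\cdot O(n^2+2^tnt^2)=O(n^4(3/2)^n)$. □

## 4 Hidden Memory and Randomness

### 4.1 One Hidden Bit

Both the determinant law and the exponent in Theorem 2(b) depend on there being no hidden memory at all. Suppose we add one binary variable $H$, which starts at 0, is never intervened on, and is ignored in the output.

**Proposition 3.** *With one hidden bit, every table on $n$ binary variables, lawful or not, is realized in length $O(n^22^n)$.*

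*Proof.* Faces of dimension zero need no attention. Under any other intervention $F$, the program runs on $F\times\{0,1\}$. This face has dimension at least two, and at most half of its points are occupied. Any injective relocation of the occupied points thus extends to an even permutation. By Theorem 2(a) for $n+1$ variables, we can perform such relocations for all $F$ at once in length $O(n2^n)$.

In each face, pair up as many occupied points as possible with others destined for the same output. Relocate so that each pair, and each unpaired point, has a set $\{x\}\times\{0,1\}$ to itself. Then perform $H:=0$. This halves, rounding up, the number of occupied points destined for each output. After $n$ repetitions there is at most one for each output, and a last relocation puts them in place. □

For a comparable effect of one hidden bit on Markov processes without interventions, see Owen, Kolchinsky and Wolpert [13], who also use Howie's theorem.

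### 4.2 A Note on Probabilistic Programs

Suppose that each instruction may use fresh random bits of its own. Then $M_F$ becomes a stochastic matrix, and the proof of Proposition 1 applies unchanged. In this form (1) is a relative of Liouville's formula for the determinant of a Markov evolution (see [13]). A failure of the law now shows that the program has hidden memory, which may be as little as a remembered coin.

**Example 3.** Consider the following program on two binary variables.

```
if coin1 then X := Y
if coin2 then Y := X
```

With fair coins, each of the four lines has determinant $1/2$. If the coins are independent, the determinant on $\Omega$ is $1/16$, as (1) requires. If they are the same coin, the matrix on $\Omega$ is the average of the identity and an idempotent of rank two, so its determinant is $1/4$. The two programs agree on all single-variable experiments, but the law detects the shared coin.

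For probabilistic programs we claim only that the law is necessary.

## 5 Conclusion

Removing hidden memory from a deterministic straight-line program leaves its counterfactuals almost unconstrained. On binary variables and from one input, every pattern compatible with the graph of permitted readings still occurs. The weakness of the logic of simulation is therefore not due to auxiliary variables. When inputs vary, a single law appears, and it is all that the experiments defining the causal graph say about the rest of the model.

The absence of memory also shows in the cost of simulation. Reproducing an input–output map takes linearly many assignments. Reproducing its counterfactuals as well takes, in the worst case and up to polynomial factors, $(3/2)^n$, $2^n$ or $3^n$, according to what is demanded. We have not closed the polynomial gaps in parts (b) and (c) of Theorem 2. Nor have we characterized the tables of probabilistic programs, or the tables over all inputs of programs confined to a given graph.
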